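# The Noise Threshold of $\ell^0$-Sparse Subspace Clustering, Before and After Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

On clean data, $\ell^0$-Sparse Subspace Clustering ($\ell^0$-SSC) separates arbitrary distinct subspaces. For noisy and randomly projected data, Yang and Li (2022) gave sufficient conditions for its correctness. We determine how much bounded noise the method tolerates. Under the semi-random model, for any arrangement of $K$ subspaces of dimension $d$ and any well-conditioned linear projection, we identify an explicit threshold $\delta_*$. Below it, a suitable penalty makes every false connection negligible. Above it, no small penalty does.

The threshold balances a rate–distortion function against the entropy of the support, and subspace affinity does not determine it. Two pairs of subspaces with the same affinity can tolerate noise $d^{-O(1)}$ and $2^{-\Omega(d)}$ respectively. For Gaussian projection of $\rho d$ points per subspace with small noise $\delta$, we obtain a sharp phase transition at the projection dimension
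$$p_*=d+\frac{d\,(\log K+O(1/\rho))}{\log(1/\delta)} .$$
It is the same for all arrangements whose normalized affinity is bounded away from one.

## 1 Introduction

High-dimensional data are often concentrated near several low-dimensional subspaces, and subspace clustering groups the points accordingly. Sparse Subspace Clustering (SSC) (Elhamifar and Vidal, 2013) writes each point as a sparse combination of the others. Its standard notion of correctness is the subspace detection property (SDP): each combination uses only points of the same subspace.

With the $\ell^1$ penalty, SDP is known to hold when the affinity between subspaces is small. This was shown for clean data by Soltanolkotabi and Candès (2012) and for noisy data by Wang and Xu (2013). Heckel et al. (2015) and Wang et al. (2016) extended it to data projected to a dimension that is a large multiple of $d$.

The attraction of the $\ell^0$ penalty is that clean data need no affinity condition (Yang et al., 2018; Yang, 2018). Yang and Li (2022) asked how much of this advantage survives noise and projection. Their semi-random theorem requires affinity below $1$, on a scale whose maximum is $\sqrt d$. Their explicit conditions also require the noise to be smaller than the distance from a point to its nearest external subspace, which we show is exponentially small in $d$. Their count-sketch theorem uses a dimension quadratic in the rank of the whole data set. Moment methods can handle arbitrary subspaces (Anderson et al., 2024), but they are different algorithms and use many more points.

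This paper gives a sufficient condition and a matching necessary condition for noisy $\ell^0$-SSC, with as few as $2d$ points per subspace. To our knowledge, no necessary condition on the noise level has been published for this method.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\sigma_j(\cdot)$ for the $j$-th largest singular value. $Y_T$ is the submatrix of $Y$ with columns in $T$, and $\Pi_W$ is the orthogonal projection onto $W$. Logarithms are natural, and $\log_+=\max\{\log,0\}$. The affinity of subspaces with orthonormal bases $U_k,U_l$ is $\mathrm{aff}(\mathcal S_k,\mathcal S_l)=\|U_k^\top U_l\|_F\in[0,\sqrt d]$.

### 1.2 Contributions

First, Theorems 3.1 and 3.2 locate the noise threshold for an arbitrary arrangement. They agree up to a quasi-polynomial factor when $\delta_*\ge e^{-\sqrt d}$. This factor is polynomial when $K$, the sampling density and the failure probability per point are fixed. They agree in the exponent over a much wider range (Remark 3.3).

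Second, Theorem 4.1 gives the exact first-order tradeoff between noise and projection dimension. In its range, $(1+o(1))d$ dimensions suffice, and the necessary excess over $d$ is determined to within a factor $1+o(1)$.

| Analysis | Subspaces | Noise | Converse |
|---|---|---|---|
| $\ell^0$-SSC (Yang et al., 2018) | distinct | none | not applicable |
| Noisy $\ell^0$-SSC (Yang and Li, 2022) | $\mathrm{aff}<1$ | below the distance to external subspaces | no |
| This paper | arbitrary, of equal dimension | up to about $\delta_*$ | yes |

The results have three limits.

- Like those of Yang and Li, they concern global minimizers.
- Very close to the threshold we prove that false coefficients are negligible. We prove that they are exactly zero only after losing a factor $\exp(\tilde O(\sqrt d))$ in the noise.
- The converse covers penalties $\lambda\le\Gamma^{-2}$, with $\Gamma$ defined in (3.2). These are the penalties that force accurate self-representation. We make no claim about larger ones.

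Several ideas have precedents. Counting bounds for sparse approximation appear in Fletcher et al. (2006), and Nakanishi-Ohno et al. (2016) study a single random dictionary by the replica method. Venkataramanan et al. (2014) use the second moment method for sparse regression codes. Ma et al. (2007) use coding rate as a criterion for segmentation. We also use the distance-and-net approach to singular values (Rudelson and Vershynin, 2008) and maximal-volume column selection (Goreinov and Tyrtyshnikov, 2001). The difficulty here is that the competing supports differ in number by as little as $2^d$. A net over all coefficients loses more than that, so we keep only a few coefficients explicit and remove the others by projection.

## 2 Problem Setup

Let $\mathcal S_1,\dots,\mathcal S_K\subset\mathbb R^D$, $K\ge2$, be fixed $d$-dimensional subspaces with orthonormal bases $U_k$. Each carries a cluster of $n_0=\rho d$ points, where $\rho\ge2$, and $n=Kn_0$. We use the Gaussian form of the semi-random model: point $j$ is $U_{k(j)}g_j$, where $k(j)$ is its cluster and the $g_j\sim\mathcal N(0,I_d)$ are independent.

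Let $P\in\mathbb R^{p\times D}$ be a linear map. It may depend on the subspaces, but not on the $g_j$. The choice $P=I$ gives the original data. Put $A_k=PU_k$, and assume that all singular values of every $A_k$ lie in $[1/\chi,1]$. The clean and observed points are
$$y_j=A_{k(j)}g_j,\qquad x_j=y_j+\nu_j,\qquad \|\nu_j\|\le\delta .$$
They form the columns of $Y$ and $X$. The noise is arbitrary and may depend on $Y$.

For each $i$, noisy $\ell^0$-SSC solves
$$\min_{\beta\in\mathbb R^n,\ \beta_i=0}\ \|x_i-X\beta\|^2+\lambda\|\beta\|_0 .\tag{2.1}$$

**Definition 2.1** (Subspace detection property with tolerance). A code $\beta$ for point $i$ satisfies *$\eta$-SDP* if $\beta\ne0$ and $|\beta_j|\le\eta\|\beta\|_\infty$ whenever $k(j)\ne k(i)$.

The usual SDP is the case $\eta=0$. For $\eta<1$, deleting the entries of size at most $\eta\|\beta\|_\infty$ turns $\eta$-SDP into SDP.

## 3 Analysis for Noisy $\ell^0$-SSC

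### 3.1 Noisy $\ell^0$-SSC: The Critical Noise Level

For integers $1\le b\le K$ and $1\le m\le d$, define
$$N_b=\binom{bn_0}{d},\qquad \mathcal E_b=\log\frac{N_b}{N_1},\qquad \tau_m=N_1^{-1/m},\qquad\tau_0=0 .$$
Comparing the factors of the two binomial coefficients gives $\log b\le\mathcal E_b/d\le\log b+1/(\rho-1)$.

**Definition 3.1** (Rate and critical noise level). Let $B$ be a set of clusters containing $k$, and let $Q_k$ project onto the orthogonal complement of the range of $A_k$. Let $\theta_1\ge\theta_2\ge\cdots$ be the singular values of the concatenation $Q_k[A_l]_{l\in B}$, padded with zeros. The *rate* of $B$ relative to $k$ is
$$V_{k,B}(t)=\sum_j\log_+(\theta_j/t).$$
For $|B|\ge2$, put
$$\delta_{k,B}=\max_{c\ge1}\big(\theta_1\cdots\theta_c\,e^{-\mathcal E_{|B|}}\big)^{1/c},\qquad \delta_*=\min_{k,B}\delta_{k,B}.\tag{3.1}$$
When positive, $\delta_{k,B}$ is the solution of $V_{k,B}(t)=\mathcal E_{|B|}$.

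The rate is the Gaussian rate–distortion function, at water level $t^2$, of the part of $B$ outside subspace $k$. The following heuristic explains its role. The span of $d-m$ points of cluster $k$ passes within $t$ of another such point with probability about $t^m$. The best residual within the cluster is therefore about $\tau_m$. Drawing the support from all of $B$ multiplies the number of supports by about $e^{\mathcal E_{|B|}}$ and the probability by about $e^{-V_{k,B}(t)}$. Mixed supports should thus win at scales above $\delta_{k,B}$ and lose below it.

### 3.2 Noisy $\ell^0$-SSC: Sufficient and Necessary Conditions

Fix an integer confidence parameter $\kappa\ge1$ and any $H\ge\max\{n,\chi\}$. Define
$$\ell=\log(en/d),\qquad \Lambda=(\kappa+\ell)\log H,\qquad \gamma=e^{C_2\Lambda},\qquad\Gamma=e^{C_0\ell\Lambda},\tag{3.2}$$
where $C_2$ and $C_0\gg C_2$ are absolute constants fixed in the proofs. We assume throughout that $d\ge10\log\Gamma$.

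If $K,\rho,\kappa$ are fixed, then $\Gamma=H^{O(1)}$. The choice $\kappa=\lceil3\log n\rceil$ allows a union bound over all points and gives $\log\Gamma=O(\log^3H)$.

**Theorem 3.1** (Subspace detection below the critical level). Let $0<\eta\le1$, and suppose that an integer $1\le m\le d$ satisfies
$$\Gamma\delta\le\tau_m\le\eta\,\delta_*/\Gamma .$$
Put $\lambda=\gamma^2\tau_m^2$. For each point $i$, the following holds with probability at least $1-2^{-\kappa}-H^{-8}$. For every noise of level at most $\delta$, every optimal solution of (2.1) satisfies $\eta$-SDP. If also $\log(1/\eta)\ge\sqrt{\log N_1\log\Gamma}$, every optimal solution satisfies exact SDP.

**Theorem 3.2** (Failure above the critical level). Suppose that $\delta_*\ge e^{-H}$ and that $\Gamma\delta_{k,B}\le\delta\le1/\Gamma$ for some $k,B$. Let $0<\lambda\le\Gamma^{-2}$. For each point $i$ of cluster $k$, the following holds with probability at least $1-2^{-\kappa}-H^{-8}$. The point $y_i$ alone can be moved by at most $\delta$ so that no optimal solution of (2.1) satisfies $H^{-20}$-SDP. In particular, none satisfies SDP.

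**Remark 3.3** (Sharpness). Suppose $L=\log(\Gamma/(\eta\delta_*))\le\log N_1$, and take $m=\lfloor\log N_1/L\rfloor$. Then $L\le\log(1/\tau_m)\le L+2L^2/\log N_1$. Hence Theorem 3.1 applies whenever
$$\delta\le\frac{\eta\,\delta_*}{\Gamma^2}\exp\Big(-\frac{2L^2}{\log N_1}\Big).\tag{3.3}$$
For $\eta=H^{-20}$ and $\delta_*\ge e^{-\sqrt d}$, the right side is $\delta_*\Gamma^{-O(1)}$. More generally, both theorems place the threshold at $\delta_*^{1+o(1)}$ when $\log\Gamma\ll\log(1/\delta_*)\ll\log N_1$. The same is true for exact SDP if in addition $\log(1/\delta_*)\gg\sqrt{\log N_1\log\Gamma}$.

**Remark 3.4** (Affinity does not determine robustness). Take $P=I$, $K=2$, and fixed $\rho,\kappa$. The $\theta_j$ are then the sines of the principal angles, and $2^d\le N_2/N_1\le3^d$.

- If all sines equal $d^{-1/2}$, then $\delta_*\ge d^{-1/2}/3$. Inverse-polynomial noise is tolerated.
- If one sine is $1$ and the others vanish, then $\delta_*\le2^{-d}$. Noise $2^{-d}d^{O(1)}$ already causes failure.

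Both pairs have squared affinity $d-1$. For a fixed number $K$ of hyperplanes at pairwise angles at least $1/n$, with $\rho\to\infty$ and $n=d^{O(1)}$, the threshold for exact SDP is $K^{-(1+o(1))d}$.

**Remark 3.5** (External subspaces). Yang and Li's conditions require $\delta<M_i$. Here $M_i$ is the distance from $y_i$ to the nearest span of at most $d$ other points that are not all in its cluster. Apply Lemma A.2 with $B=\{k\}$ and $m=1$, and add one point of another cluster. This gives $M_i\le\Gamma2^{-d}$, with probability at least $1-2^{-\kappa}-H^{-9}$, even for orthogonal subspaces. Theorem 3.1 can therefore allow exponentially more noise than any condition of the form $\delta<M_i$.

## 4 Noisy $\ell^0$-SSC on Dimensionality Reduced Data

Let $Z\in\mathbb R^{p\times D}$ have independent standard Gaussian entries, with $d<p\le D$, and let $P=Z/\|Z\|$. In this section noise of norm at most $\delta$ is added before projection, and it may depend on $P$. Define
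$$p_*=d+\frac{\mathcal E_K}{\log(1/\delta)} .$$

**Theorem 4.1** (Sharp threshold for the projection dimension). Fix $\varepsilon\in(0,1)$ and let $d\to\infty$. Suppose that $\mathrm{aff}(\mathcal S_k,\mathcal S_l)^2\le(1-\varepsilon)d$ for all $k\ne l$, and that
$$\log^3(nD)\ll\log(1/\delta)\ll d .$$

(a) If $p-d\ge(1+\varepsilon)(p_*-d)$, there is a choice of $\lambda$ for which the following holds with probability $1-o(1)$. For every noise and every point, all optimal solutions of (2.1) satisfy $\delta^{\varepsilon/4}$-SDP. They satisfy exact SDP if $\log(1/\delta)\gg\sqrt d\log^2(nD)$.

(b) If $p-d\le(1-\varepsilon)(p_*-d)$, then for every $0<\lambda\le\exp(-C\log^3(nD))$ the following holds with probability $1-o(1)$, where $C$ is an absolute constant. Each point has a perturbation of norm at most $\delta$ for which all its optimal solutions violate $(nD)^{-100}$-SDP.

**Remark 4.2** (Other projections). For every $P$ as in Section 2, the projection $Q_k$ has rank $p-d$ and $\theta_1\le\sqrt K$. Hence
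$$\delta_{k,\{1,\dots,K\}}\le\sqrt K\,e^{-\mathcal E_K/(p-d)}.\tag{4.1}$$
No polynomially conditioned linear map has a better critical exponent than the Gaussian one, even if it is designed from the true subspaces.

## 5 Conclusion

The robustness of $\ell^0$-SSC is governed by the balance between the rate of a group of subspaces and the number of supports that the group offers. Many small angles are enough to tolerate inverse-polynomial noise, while a few large angles are not. After projection, the $p-d$ spare dimensions each contribute about $\log(1/\delta)$ to the rate, and together they must pay for entropy about $d\log K$. It remains open whether exact SDP holds with the same small loss as $\eta$-SDP.

# Appendix

## A Proofs

The constant $C_0$ is chosen last. Since $H\ge n\ge4d\ge40\log\Gamma$, we may assume that $d$ and $H$ exceed any absolute constant. We use five elementary facts.

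**(F1)** We have $d\log2\le\log N_1\le d\ell$, and $d\log2\le\mathcal E_b\le d\ell$ for $b\ge2$. Also $e^\ell\le H$ and $\delta_{k,B}\le\theta_1\le\sqrt K$.

**(F2)** The function $y\mapsto V_{k,B}(He^{-y})$ is convex and vanishes at $0$. Hence $V_{k,B}(t)/\log(H/t)$ is nonincreasing on $0<t<H$.

**(F3)** Let $\Omega$ be the event that $\sum_j\|g_j\|^2\le H^2$ and all $\|g_j\|\ge1$. Chernoff bounds give
$$\Pr[\Omega^c]\le2^{nd/2}e^{-H^2/4}+ne^{1/2}2^{-d/2}\le H^{-10}.$$
On $\Omega$ we have $\|Y\|\le H$ and $\|y_j\|\ge1/H$.

**(F4)** If $\dim W\le a$, then $\sigma_j(\Pi_{W^\perp}M)\ge\sigma_{j+a}(M)$. If each of the $f$ columns of $M$ is at distance at least $u$ from the span of the others, then $\sigma_f(M)\ge u/\sqrt f$.

**(F5)** Let $T$ be a set of $f$ points, let $W$ be a subspace independent of them, and let $j\ge1$ satisfy $\dim W+f+j\le d$. Then
$$\mathbb E\,\sigma_f(\Pi_{W^\perp}Y_T)^{-j}\le H^{3j}.$$
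Indeed, by (F4), the distance of each point from $W$ plus the span of the others is at least $\|z\|/\chi$, with $z\sim\mathcal N(0,I_{j+1})$. Since $\mathbb E\|z\|^{-j}\le2$, the expectation is at most $2f\cdot f^{j/2}\chi^j$.

### A.1 Lemma A.1 and Its Proof

An *$(m,t)$-relation* is a vector $\alpha\in\mathbb R^n$ with
$$\|\alpha\|_\infty=1,\qquad\|\alpha\|_0\le d-m+1,\qquad\|Y\alpha\|\le t.$$
A cluster is *$\eta$-heavy* for $\alpha$ if it contains an index $j$ with $|\alpha_j|>\eta$.

**Lemma A.1** (Unlikely relations). Let $1\le m\le d$ and $0<t\le\eta\le H^{-5}$. The probability that $\Omega$ holds and an $(m,t)$-relation of the stated kind exists is bounded as follows.

(i) Exactly one heavy cluster: $H^2N_1(2Ht)^m$.

(ii) Exactly one heavy cluster, with a support that also meets another cluster: $H^7\eta\,N_1(2Ht)^m$.

(iii) At least two heavy clusters:
$$H^2N_1(2Ht)^m\max_{k,\ |B|\ge2}\exp\big(\mathcal E_{|B|}-V_{k,B}(H^9t/\eta)\big).$$

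*Proof.* First suppose $\|\alpha\|_0=d-m+1$. After a change of sign, $\alpha_{i_0}=1$ for some $i_0$. Let $k=k(i_0)$ and $u=H^7t/\eta$.

*Step 1: describing the heavy clusters by a few columns.* Among the sets $F$ of columns of the matrices $Q_kA_l$ with $l$ heavy, choose one that maximizes $\mathrm{vol}(F)/u^{|F|}$. The empty set has volume one. Put $c=|F|$.

Deleting a column cannot improve $F$, so (F4) gives $\sigma_j(F)\ge u/H$ for $j\le c$. Adding or exchanging a column cannot improve $F$ either. Hence, for heavy $l$, every column of $Q_kA_l$ has the form
$$Fw+e,\qquad\|w\|_\infty\le1,\quad\|e\|\le u.\tag{A.1}$$

In case (iii), let $B$ consist of all clusters $l$ for which every column of $Q_kA_l$ has this form. Then $B$ is determined by $(k,F)$ and contains every heavy cluster. In cases (i) and (ii), $F$ is empty and we put $B=\{k\}$.

There are at most $n$ columns in total. So (A.1) gives $\theta_j\le n\sigma_j(F)+\sqrt n\,u$, where $\sigma_j(F)=0$ for $j>c$. Therefore
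$$V_{k,B}(H^2u)\le\sum_{j\le c}\log_+\frac{\sigma_j(F)}u\le\sum_{j\le c}\log\frac{H\sigma_j(F)}u.\tag{A.2}$$

*Step 2: a net on a few coordinates.* Call the following indices pivots:

- the index $i_0$;
- one index with $|\alpha_j|>\eta$ from each of the $c'\le c$ clusters that contribute to $F$;
- the $s$ support indices outside the clusters of $B$, all of which have $|\alpha_j|\le\eta$.

The rest of the support is a set $T$ of $d-m-c'-s$ points in the clusters of $B$.

Round the pivot entries other than $\alpha_{i_0}$ away from zero to multiples of $t/H^2$. There are at most $(3H^2/t)^{c'}(3H^2\eta/t)^s$ outcomes. Let $z$ be the combination of the pivot points with the rounded coefficients. On $\Omega$, the vector $z$ lies within $2t$ of the span of $Y_T$.

*Step 3: the probability for fixed choices.* The vector $z$ is centered Gaussian and independent of $Y_T$. Its covariance dominates $A_kA_k^\top+\eta^2A'A'^\top$, where $A'$ consists of the columns of the $A_l$ that satisfy $Q_kA'=F$. We have
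$$[A_k,\ \eta A']=[A_k,\ \eta F]\begin{pmatrix}I&\eta A_k^+A'\\0&I\end{pmatrix}.$$
The inverse of the last factor has norm at most $2$. The blocks $A_k$ and $\eta F$ are orthogonal, and $\eta\|F\|\le1/H$.

By (F4), after projection away from the span of $Y_T$, this matrix retains $m+c'+s$ singular values of size at least $1/(2H)$. It retains $c$ further ones of size at least $\eta\sigma_j(F)/2$.

A centered Gaussian vector $z'$ with principal standard deviations $r_j$ satisfies
$$\Pr[\|z'\|\le2t]\le e^2\,\mathbb E e^{-\|z'\|^2/(2t^2)}=e^2\prod_j(1+r_j^2/t^2)^{-1/2}.$$
The event in Step 2 therefore has probability at most
$$e^2(2Ht)^{m+c'+s}\prod_{j\le c}\frac{2t}{\eta\sigma_j(F)}.$$

*Step 4: the union bound.* There are at most $n$ choices of $i_0$, $n^c$ choices of $F$, $n^{c'+s}$ choices of the other pivots, and $N_{|B|}$ choices of $T$. By (A.2), the total for given $(c,s)$ is at most
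$$e^2H(2Ht)^m(6H^4\eta)^s(12/H)^c\max_{k,B}N_{|B|}e^{-V_{k,B}(H^2u)}.$$
The maximum is over $|B|\ge2$ in case (iii), and it equals $N_1$ otherwise. Finally, sum the geometric series in $c$, in $s$, and over smaller support sizes. In case (ii) the sum starts at $s=1$. ∎

### A.2 Lemma A.2 and Its Proof

**Lemma A.2** (Existence of sparse representations). There is an absolute constant $C_1$ with the following property. Let $i$ be a point of cluster $k$, let $B\ni k$ have size $b\ge1$, let $m\ge0$ be an integer, and let $e^{-H}\le t\le H^{-20}$. Put
$$c=\#\{j:\theta_j>tH^{-7}\},\qquad h=m+c+2.$$
Suppose that
$$h\Lambda\le d/C_1,\qquad N_b\,t^me^{-V_{k,B}(t)}\ge e^{C_1h\Lambda}.\tag{A.3}$$
Then, with probability at least $1-2^{-\kappa}-H^{-9}$, there are a set $S\not\ni i$ of $d-m$ points from the clusters of $B$ and a vector $\beta$ supported in $S$ such that
$$\|y_i-Y\beta\|\le H^{21}t,\qquad\|\beta\|_\infty\le H^{25}.$$
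The set $S$ meets cluster $k$. If $b\ge2$, at least $d/3$ of its points lie outside cluster $k$.

*Proof.* Write $A=A_k$, $Q=Q_k$, $V=V_{k,B}$ and $\zeta=H^{-20}$. Choose $q=\lceil Ch\log H\rceil$, with $C$ absolute and so large that $q\ge10h$ and $0.93^q\,q\,\zeta^{-2h}\le1/4$.

*Step 1: candidate supports.* From cluster $k$, set aside $i$ and $100\kappa$ disjoint pools of $32q$ other points. By (A.3), at most $d/4$ points are set aside, and $m+c+q\le d/4$.

Let $\mathcal T$ be the family of $(d-m-q)$-subsets of the remaining points in the clusters of $B$. If $b\ge2$, keep only the subsets with at least half their points outside cluster $k$. This keeps at least half of the family, since outside points outnumber inside points.

In our range, removing one point from the ground set loses at most a factor $3$ in the number of subsets. Reducing the subset size by one loses at most a factor $e^\ell$. Hence
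$$|\mathcal T|\ge N_b\,e^{-C'h\Lambda},\tag{A.4}$$
where $C'$ is absolute and independent of $C_1$.

Call $T\in\mathcal T$ *good* if $\sum_{j\in T}\|g_j\|^2\le H^2$ and $\sigma_{|T|}(Y_T)\ge H^{-4}$. By (F3), and (F5) with $j=10$, each $T$ is good with probability at least $1-2H^{-10}$. So at least half of $\mathcal T$ is good, except with probability $4H^{-10}$.

*Step 2: the quadratic form of a good set.* Let $W_T$ be the span of $Y_T$, and define
$$M_T=t^{-2}A^\top\Pi_{W_T^\perp}A,\qquad R_T=M_T(I+M_T)^{-1}.$$
The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $M_T$ are at most $t^{-2}$.

Let $T$ be good and suppose $\theta_{a+1}\le H^{-5}/2$. Consider $w\in\mathbb R^T$ such that $QY_Tw$ is orthogonal to the first $a$ left singular vectors of $Q[A_l]_{l\in B}$. Put $g=A^+Y_Tw$. Then
$$\|Ag-Y_Tw\|=\|QY_Tw\|\le H\theta_{a+1}\|w\|,\qquad\tfrac12H^{-4}\|w\|\le\|g\|\le H^2\|w\|.\tag{A.5}$$
These vectors $g$ form a space of dimension at least $|T|-a$. The Courant–Fischer theorem gives
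$$\mu_{q+m+a+1}\le(2H^5\theta_{a+1}/t)^2.$$
This bound is trivial if $\theta_{a+1}>H^{-5}/2$, so it holds for all $a$. In particular, the eigenvalues after the first $q+m+c$ are at most $4H^{-4}$.

For $\omega\in[0,1]$, define
$$\Phi_T(\omega)=\det(I-(1-\omega)R_T)^{-1/2}=\prod_j\Big(\frac{1+\mu_j}{1+\omega\mu_j}\Big)^{1/2}.$$
Each factor is at most $((1+t^2)/(\omega+t^2))^{1/2}$, and also at most $(1+\mu_j)^{1/2}$. Thus, for good $T$,
$$\Phi_T(\omega)\le2(\omega+t^2)^{-(q+m+c)/2},\qquad\Phi_T(\omega)\le2(\omega+t^2)^{-(q+m)/2}H^{6c}e^{V(t)}.\tag{A.6}$$

Now let $g,g'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, and put $\omega=1-\varrho^2$. A Gaussian integral and a Schur complement give
$$\mathbb E\,e^{-(g^\top M_Tg+g'^\top M_{T'}g')/2}=\frac{\Phi_{T,T'}(\omega)}{\sqrt{\det(I+M_T)\det(I+M_{T'})}},\tag{A.7}$$
where
$$\Phi_{T,T'}(\omega)=\det\big(I-\varrho^2R_{T'}^{1/2}R_TR_{T'}^{1/2}\big)^{-1/2}\le\min\{\Phi_T(\omega),\Phi_{T'}(\omega)\}.$$

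*Step 3: distant sets are less correlated.* Let $T,T'$ be good, with $|T\setminus T'|\ge3h$. Fix a set $T_0$ of $2h+c$ points of $T\setminus T'$. Let $\sigma$ be the least singular value of $\Pi_{W_{T'}^\perp}Y_{T_0}$. We claim that, for $\omega\le1/2$,
$$\Phi_{T,T'}(\omega)\le\Phi_{T'}(\omega)\big(16H^4(\omega+t^2)/\sigma^2\big)^h.\tag{A.8}$$

This is immediate if $\sigma<t$. Otherwise apply (A.5) with $a=c$ and with $w$ supported on $T_0$. We obtain a space $\mathcal L$ of dimension $2h$ on which
$$g^\top M_Tg\le\|g\|^2,\qquad t^2g^\top M_{T'}g\ge\sigma^2\|g\|^2/(4H^4).$$
The first inequality implies $I-R_T=(I+M_T)^{-1}\succeq\Pi_{\mathcal L}/2$. To see this, restrict the maximum to $\mathcal L$ in
$$z^\top(I+M_T)^{-1}z=\max_g\big[2z^\top g-g^\top(I+M_T)g\big].$$
By the determinant lemma,
$$\Phi_{T,T'}(\omega)^{-2}\ge\Phi_{T'}(\omega)^{-2}\det\Big(I+\tfrac{\varrho^2}2\,\Pi_{\mathcal L}M_{T'}(I+\omega M_{T'})^{-1}\Pi_{\mathcal L}\Big).$$
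Since $M_{T'}(I+\omega M_{T'})^{-1}\succeq t^2M_{T'}/(\omega+t^2)$, the second inequality proves (A.8).

Also, $\mathbb E\sigma^{-2h}\le H^{6h}$ by (F5), because $q\ge10h$.

*Step 4: a weighted count.* Fix one pool and divide it into $q$ blocks of $32$ points. Draw the following:

- a set $J$ containing one independent uniform point from each block;
- a uniform unit vector $v\in\mathbb R^J$;
- an independent uniform $\xi_i\in[\zeta,2\zeta]$.

Let $\xi$ be the unit vector with entry $\xi_i$ at $i$ and entries $rv$ on $J$, where $r=\sqrt{1-\xi_i^2}$. Put $g(\xi)=\sum_j\xi_jg_j$. Define
$$\psi_T(g)=\sqrt{\det(I+M_T)}\ e^{-g^\top M_Tg/2}\ \mathbf 1\{g^\top M_Tg\le H\},\qquad \mathcal Z=\frac1{|\mathcal T|}\sum_{T\text{ good}}\mathbb E_\xi\,\psi_T(g(\xi)).$$

Suppose that $\mathcal Z>0$ and $\Omega$ holds. Then some $Ag(\xi)$ is within $t\sqrt H$ of some $W_T$ with $T$ good. Dividing by $\xi_i$ gives the conclusion of the lemma with $S=T\cup J$. The coefficient bound follows from $\|Ag(\xi)\|\le H$ and $\sigma_{|T|}(Y_T)\ge H^{-4}$.

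Let $\mathcal F$ be generated by all points outside the pools, including $i$. Suppose that $\|g_i\|\le H$ and that at least half of $\mathcal T$ is good.

For standard Gaussian $g$, the mean $\mathbb E\psi_T(g)$ is the probability of $\{z^\top M_Tz\le H\}$ under $z\sim\mathcal N(0,(I+M_T)^{-1})$. By Markov's inequality it is at least $1-d/H\ge3/4$. The function $\psi_T$ is even and nonincreasing along rays. A Gaussian change of measure therefore gives
$$\mathbb E\psi_T(w+rg)\ge e^{-\|w\|^2/(2r^2)}\,\mathbb E\psi_T(g).$$
Taking $w=\xi_ig_i$, we obtain
$$\mathbb E[\mathcal Z\mid\mathcal F]\ge1/4.\tag{A.9}$$

*Step 5: the regular part of the second moment.* Expand $\mathcal Z^2$ using independent copies $\xi,\xi'$, and drop the indicators in $\psi_T$. Put $\omega_0=1-\langle v,v'\rangle^2$.

First consider the terms with $\omega_0\ge\zeta^2$, conditionally on $\mathcal F$. Removing the mean of a Gaussian vector can only increase the expectation of the exponential of a negative semidefinite quadratic form. Apply (A.7) with $r^2M_T$ and $r'^2M_{T'}$. Each term is then at most
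$$(rr')^{-d}\,\Phi_T(\omega_0)\le4\,\omega_0^{-(q+h)/2}.$$

Given $J,v,J'$, the inner product $\langle v,v'\rangle$ has the law of $a\,z$. Here $a=\|v_{J\cap J'}\|$, and $z$ is one coordinate of a uniform unit vector in $\mathbb R^q$.

If $a^2\le1/4$, then $\omega_0^{-(q+h)/2}\le e^{qz^2/3}$. Its mean is at most $\sqrt3$, because the moments of $qz^2$ are at most those of a $\chi_1^2$ variable.

Each point of $J$ lies in $J'$ independently with probability $1/32$. Writing $v$ as a normalized Gaussian vector and applying a Chernoff bound with parameter $1/8$ gives
$$\Pr[a^2>1/4]\le\Big(\tfrac{31}{32}(5/4)^{-1/2}+\tfrac1{32}\cdot2\Big)^q\le0.93^q.$$
Moreover, $\Pr[1-z^2\le y]\le y^{(q-1)/2}$. Hence, for any $a$,
$$\mathbb E\big[\omega_0^{-(q+h)/2}\mathbf 1\{\omega_0\ge\zeta^2\}\mid a\big]\le\zeta^{-(h+2)}\,\mathbb E(1-z^2)^{-(q-2)/2}\le q\,\zeta^{-2h}.$$
By the choice of $q$, the regular part of $\mathbb E[\mathcal Z^2\mid\mathcal F]$ is at most $4(\sqrt3+1/4)\le8$.

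*Step 6: the singular part.* For the terms with $\omega_0<\zeta^2$, take the expectation over all the data, including $g_i$. Formula (A.7) applies with $\omega=1-\langle\xi,\xi'\rangle^2$. On these terms $\omega\le18\zeta^2$, so $\omega+t^2\le19\zeta^2$.

Given $J'$, the vector $\xi'$ has density at most $4/\zeta$ with respect to the uniform law on the unit sphere of $\mathbb R^{q+1}$. Thus $\Pr[\omega\le y]\le4\zeta^{-1}y^{q/2}$. Integration by parts and $t\ge e^{-H}$ give
$$\mathbb E(\omega+t^2)^{-q/2}\le1+2q\zeta^{-1}\log(1+t^{-2})\le H^{23}.\tag{A.10}$$

For pairs with $|T\setminus T'|\ge3h$, combine (A.8), the first bound in (A.6), and (A.10). Their total contribution is at most
$$2H^{23}(19\zeta^2)^{h/2+1}H^{11h}\le H^{-20}.$$
The remaining pairs form a fraction at most $H^{6h}/|\mathcal T|$ of all pairs. By the second bound in (A.6), their contribution is at most
$$2H^{6h+6c+23}\,t^{-m}e^{V(t)}/|\mathcal T|.$$
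This is at most $H^{-20}$ by (A.3) and (A.4), once $C_1$ is large.

*Step 7: conclusion.* By Markov's inequality, the singular part has conditional expectation at most $1$, except with probability $2H^{-20}$. Then (A.9) and Cauchy–Schwarz give
$$\Pr[\mathcal Z>0\mid\mathcal F]\ge\frac{(1/4)^2}{9}=\frac1{144}.$$
Given $\mathcal F$, the pools are independent and identically distributed. All of them fail with probability at most $(143/144)^{100\kappa}\le2^{-\kappa}$. The other exceptional events have total probability at most $H^{-9}$. ∎

### A.3 Proof of Theorem 3.1

Set $C_2=3C_1+22$, and work on $\Omega$. Since $\tau_m\le H/\Gamma$, (F1) gives $m\le2d/(C_0\Lambda)$.

*A competitor within the cluster.* Apply Lemma A.2 with $B=\{k(i)\}$ and $t=e^{3C_1\Lambda}\tau_m$. Here $c=0$ and $h\le3m$, so (A.3) holds. Also $t\ge2^{-n}\ge e^{-H}$. For every noise, the resulting code has residual at most
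$$H^{21}t+(1+dH^{25})\delta\le\gamma\tau_m/2=\sqrt\lambda/2.$$
Every optimal $\beta$ therefore has objective at most $\lambda(d-m+1/4)$. In particular, $\|\beta\|_0\le d-m$ and $\|x_i-X\beta\|\le\sqrt{d\lambda}$.

Put $a=\max\{1,\|\beta\|_\infty\}$ and $\alpha=(e_i-\beta)/a$. Then
$$\|Y\alpha\|\le\sqrt d\,\gamma\tau_m/a+n\delta\le t_1:=H\gamma\tau_m.\tag{A.11}$$
So $\alpha$ is an $(m,t_1)$-relation. We measure heaviness at level $\eta'=\eta/(H^{15}\gamma)$, which satisfies $t_1\le\eta'\le H^{-5}$.

*Only one cluster is heavy.* The number $t_2=H^9t_1/\eta'$ is at most $\delta_*/\sqrt\Gamma$. For every $k$ and every $B$ with $b=|B|\ge2$, we have $V_{k,B}(\delta_*)\ge\mathcal E_b$. Also $\log(H/\delta_*)\le\log(1/\tau_m)\le d\ell/m$. By (F2),
$$V_{k,B}(t_2)-\mathcal E_b\ge\mathcal E_b\,\frac{\log(\delta_*/t_2)}{\log(H/\delta_*)}\ge\frac{\log2}2\cdot\frac{m\log\Gamma}\ell\ge\frac{C_0m\Lambda}3.$$
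Since $N_1\tau_m^m=1$, Lemma A.1(iii) bounds the probability of a relation with two heavy clusters by
$$H^2(2H^2\gamma)^me^{-C_0m\Lambda/3}\le H^{-10}.$$

*The heavy cluster is the correct one.* If $a\ge H^{15}\gamma$, then (A.11) gives $\|Y\alpha\|\le H^{-14}\tau_m$. By Lemma A.1(i), such a relation exists with probability at most $H^2(2H^{-13})^m\le H^{-10}$. Outside this event, $\alpha_i=1/a>\eta'$. Hence the heavy cluster is $k(i)$, and $|\beta_j|\le\eta'a$ for every $j$ outside it.

If $\|\beta\|_\infty<H^{-4}$, then $\|Y\alpha\|\ge H^{-1}-H^{-2}>t_1$, contradicting (A.11). Thus $\beta\ne0$ and $a\le H^4\|\beta\|_\infty$. This proves $\eta$-SDP.

*Exact SDP.* Suppose $\log^2(1/\eta)\ge\log N_1\log\Gamma$. Since $\tau_m\le\eta$, we have $m\le\log N_1/\log(1/\eta)$, and so $\eta\le\Gamma^{-m}$. By Lemma A.1(ii), a relation with one heavy cluster whose support meets another cluster exists with probability at most
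$$H^7\eta'(2H^2\gamma)^m\le H^{-10}.$$

All the exceptional events depend only on the clean data. Their total probability is at most $2^{-\kappa}+H^{-8}$. ∎

### A.4 Proof of Theorem 3.2

Write $V=V_{k,B}$, $b=|B|$ and $a_m=H^{-12}\tau_m$. Call a code *admissible* if it satisfies $H^{-20}$-SDP.

*Step 1: a lower bound for admissible codes.* Apply Lemma A.1(i) with $\eta=H^{-5}$ and sum over $m\ge1$. Except with probability $5H^{-9}$, the event $\Omega$ holds and there is no $(m,a_m)$-relation with exactly one heavy cluster, for any $1\le m\le d$.

Thus an admissible $\beta$ with $\|\beta\|_0=d-m$ and $m\ge1$ has $\|y_i-Y\beta\|>a_m$. For $0\le m\le d$, define
$$f(m)=\lambda(d-m)+(a_m/2)^2\,\mathbf 1\{a_m\ge2\delta\}.$$
However $y_i$ is moved within distance $\delta$, an admissible code with $d-m$ nonzero entries has objective at least $f(m)$. The inequality is strict if $a_m\ge2\delta$. Codes with more than $d$ nonzero entries have objective greater than $f(0)$.

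From now on, let $m$ minimize $f$. This choice is deterministic. Put
$$t=\max\{a_m,2\delta\}/(4H^{21}).$$
If $a_m\ge2\delta$, then $f(m)\le f(0)$ gives $a_m\le2\sqrt{\lambda d}\le H/\Gamma$. In both cases, therefore,
$$\sqrt\Gamma\,\delta_{k,B}\le t\le\Gamma^{-1/2},\qquad t\ge H^{-40}\tau_m.$$

*Step 2: a mixed competitor.* We verify (A.3) for this $m$ and $t$. Put
$$y=\log(H/t),\qquad y_*=\log(H/\delta_{k,B}),\qquad\Delta=\mathcal E_b-V(t).$$
Both $y$ and $y_*-y$ are at least $\frac12\log\Gamma$.

By (F2), $\Delta\ge\mathcal E_b(y_*-y)/y_*$. The bound $\tau_m\le H^{40}t$ gives $m\le2d\ell/y$. Hence
$$\Delta\ge m\,\frac{\log2}{2\ell}\cdot\frac{y(y_*-y)}{y_*}\ge\frac{C_0m\Lambda}{12}.$$

Each $\theta_j>tH^{-7}$ contributes at least $\frac13\log\Gamma$ to $\Delta=V(\delta_{k,B})-V(t)$. If there is no such $\theta_j$, then $\Delta=\mathcal E_b\ge d\log2$. So $\Delta\ge\frac13\max\{c,1\}\log\Gamma$. Since $\Delta\le d\ell$, we also have $c\le3d/(C_0\Lambda)$.

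It follows that $h\Lambda\le9d/C_0$ and $\Delta\ge C_0h\Lambda/48$. Therefore
$$N_b\,t^me^{-V(t)}=N_1t^me^\Delta\ge H^{-40m}e^\Delta\ge e^{C_1h\Lambda}.$$

Lemma A.2 now supplies a set $S$ of $d-m$ points whose span is within $\max\{a_m,2\delta\}/4$ of $y_i$. This set meets cluster $k$ and has at least $d/3$ points outside it.

*Step 3: the case $a_m\ge2\delta$.* Add no noise. The competitor has objective at most $\lambda(d-m)+(a_m/4)^2<f(m)$. So no admissible code is optimal.

*Step 4: the case $a_m<2\delta$.* The projected subspaces are distinct, because $\delta_*>0$. Almost surely, the points of $S$ are linearly independent and their span contains no other data point. Indeed, with probability one the span could contain another point only by containing that point's whole subspace. As $|S|\le d$, the span would then equal that subspace. This is almost surely impossible, because $S$ meets two clusters.

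Consequently, every other set of at most $|S|$ points spans a space that meets the span of $Y_S$ in a proper subspace. Choose $x_i$ in the span of $Y_S$, within $\delta$ of $y_i$, and outside these finitely many proper subspaces. The optimal objective is then at most $\lambda(d-m)=f(m)$.

By Step 1 and the minimality of $f(m)$, an admissible optimum $\beta$ must have exactly $d-m$ nonzero entries and zero residual. Its support is therefore $S$.

Form $\alpha=(e_i-\beta)/\max\{1,\|\beta\|_\infty\}$, and delete its entries outside cluster $k$. At least $m'=\lceil d/3\rceil$ entries are deleted, each of size at most $H^{-20}$. The result is an $(m',\delta+H^{-18})$-relation supported on one cluster. But (F1) gives
$$a_{m'}\ge H^{-12}e^{-3\ell}\ge H^{-15}>\delta+H^{-18}.$$
This contradicts Step 1. ∎

### A.5 Proof of Theorem 4.1

Put $M=nD$, $H=M^5$, $\kappa=\lceil3\log n\rceil$ and $L_0=\log(1/\delta)$. Then $\log\Gamma=O(\log^3M)=o(L_0)$, so $d\ge10\log\Gamma$ for large $d$.

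By (F4), a square standard Gaussian matrix of order at most $D$ has least singular value at least $M^{-4}$, except with probability $D^{3/2}M^{-4}$. We apply this to at most $n^2$ such matrices. Also $\|Z\|\le M$ with probability $1-o(1)$. Taking square submatrices of $Z$ and of each $ZU_k$ gives $\sigma_p(P)\ge1/H$ and $\chi\le H$.

Fix an integer $1\le c\le\min\{p-d,\varepsilon d\}$. For $k\ne l$, the matrix $W=(I-U_kU_k^\top)U_l$ satisfies $\|W\|\le1$ and $\|W\|_F^2\ge\varepsilon d\ge c$. Hence $\sigma_c(W)\ge d^{-1/2}$.

We have $Q_kZU_l=Q_kZW$, and $ZW$ is independent of $ZU_k$, which determines $Q_k$. In orthonormal coordinates, $Q_kZW$ thus contains a $c\times c$ standard Gaussian matrix multiplied by $\mathrm{diag}(\sigma_1(W),\dots,\sigma_c(W))$. With probability $1-o(1)$, it follows that $\sigma_c(Q_kA_l)\ge M^{-6}$ for all $k\ne l$. By (3.1),
$$\delta_*\ge M^{-6}e^{-\mathcal E_K/c}.\tag{A.12}$$

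(a) Take $c=\lceil(1+\varepsilon)\mathcal E_K/L_0\rceil$. It is at most $p-d$, and it is $o(d)$ by (F1). Then (A.12) gives $\log(1/\delta_*)\le(1-\varepsilon/2+o(1))L_0$.

With $\eta=\delta^{\varepsilon/4}$, the quantity $L$ of Remark 3.3 is at most $(1-\varepsilon/4+o(1))L_0$, which is $o(\log N_1)$. So (3.3) holds. The projected noise has norm at most $\delta$, since $\|P\|=1$. Apply Theorem 3.1 conditionally on $P$ and take a union bound over the points.

Finally, $\sqrt{\log N_1\log\Gamma}=O(\sqrt d\log^2M)$. This gives the claim about exact SDP.

(b) Taking $c=1$ in (A.12) gives $\delta_*\ge e^{-H}$. For $B=\{1,\dots,K\}$ and every $k$, (4.1) gives $\delta_{k,B}\le\sqrt K\,\delta^{1/(1-\varepsilon)}$. Thus, for large $d$,
$$\Gamma\delta_{k,B}\le\delta/H\le1/\Gamma.$$
Apply Theorem 3.2 at noise level $\delta/H$ and take a union bound over the points. Since $\sigma_p(P)\ge1/H$, each resulting perturbation is the image under $P$ of a perturbation of norm at most $\delta$. ∎
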